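# Fundamental Limits of Sparsity-Based Defense against Adversarial Attacks on Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear classifier can be protected from $\ell_\infty$-bounded perturbations by sparsifying its input. For signals that are $K$-sparse in an orthonormal basis of $\mathbb R^N$, Marzi, Gopalakrishnan, Madhow and Pedarsani bounded the resulting white box distortion by $\mathcal O(K\operatorname{polylog}N)$, assuming a fixed signal, a high SNR and localized basis functions. In this paper we remove all three assumptions and compare against every possible defense. For standard Gaussian weights and attack budget $\epsilon$, no basis and no defense achieve worst-case distortion below $(2-o(1))\epsilon K\sqrt{2\log(N/K)}$, and this value is attained. For localized bases whose functions are spread evenly over their supports, thresholding is order-optimal. For delocalized bases such as the DCT, keeping the $K$ largest coefficients is suboptimal. It incurs distortion $\Theta(\epsilon\sqrt{KN\log(N/K)})$, whereas we show that the optimum is $\epsilon\sqrt{KN}$ up to a factor $\mathcal O(\log\log(N/K))$.

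## I. Introduction

Small changes to an input can reverse the decision of an accurate classifier [1]. Linear models already show this effect [2]: moving each of $N$ pixels by $\epsilon$ can move the output by order $\epsilon N$. Marzi et al. [3] proposed to counter it with a front end that keeps the $K$ largest coefficients of the input in a basis $\{\boldsymbol\psi_k\}$. Their white box theorem [3, Theorem 2] bounds the distortion of a random classifier by $\mathcal O(K\operatorname{polylog}N)$ with high probability.

That theorem concerns one signal, chosen independently of the classifier. It assumes that the attack cannot change which coefficients are kept. It also requires bounded weights, $\|\boldsymbol\psi_k\|_1=\mathcal O(\log N)$ and $\|\boldsymbol\psi_k\|_\infty=o(1)$. It leaves open the size of the logarithmic factor, and whether another defense could do better.

We study the largest distortion over all sparse signals and all admissible attacks. Write $L=\log(N/K)$, $M=\max_k\|\boldsymbol\psi_k\|_1$ and $\beta=\max_k\|\boldsymbol\psi_k\|_\infty$.

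**Contributions:**

- Theorem 1 bounds the distortion of the front end of [3] by $\mathcal O(\epsilon\min\{KM,\sqrt{KN}\}\sqrt L)$, for every basis, at every SNR, and for all signals simultaneously.
- Theorem 2 is a converse for all defenses. For localized bases and standard Gaussian weights it gives distortion at least $(2-o(1))\epsilon K\beta^{-1}\sqrt{2L}$, with a sharp constant. A version up to constants covers every weight distribution allowed in [3].
- Theorem 3 shows that in every sufficiently delocalized basis, projecting onto the sparse signals in the $\ell_\infty$ norm reduces the factor $\sqrt L$ to $\log L$. The converse shows that this is optimal up to the remaining $\log L$, a gap we do not close.

## II. Related Work

The extended version [4] of [3] treats neural networks, and keeps the same white box theorem for linear classifiers. Bafna, Murtagh and Vyas [5] use sparse recovery against $\ell_0$ attacks. Awasthi et al. [6] certify fixed low-rank projections through their $\infty\to2$ norms.

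For $\ell_\infty$ attacks, Dhaliwal and Hambrook [7] bound the $\ell_1$ coefficient error of a Dantzig selector by $4K\|\Psi^T\mathbf e\|_\infty$. Donoho [8] had earlier analyzed soft thresholding under adversarial noise. Upper bounds of order $\epsilon KM\sqrt{\log N}$ follow readily from either work, and Theorem 1(a) is an adaptation of such standard estimates. Proposition 1 is a classical principle of optimal recovery [9]. The main new results are Theorems 2 and 3.

The converse uses the pigeonhole method of discrepancy theory, due to Beck and Spencer (see [10]). Theorem 3 rests on counting the sets on which a bounded sparse vector can have large coefficients. Haviv and Regev [11] study a related counting problem for Fourier-sparse Boolean functions. Our proof borrows four ideas:

- integration of an occupancy bound [12];
- Maurey's sampling argument [13];
- Stein's method for point processes [14];
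- density restoration [15], of which Lemma 2 is a variational analogue.

## III. Problem Formulation

### A. Preliminaries

Let $\Psi=[\boldsymbol\psi_1,\dots,\boldsymbol\psi_N]$ be orthonormal, and let $\Sigma_K=\{\mathbf x:\|\Psi^T\mathbf x\|_0\le K\}$. Put $\rho=K/N=e^{-L}$. From now on, $\beta\le1$ may be any upper bound on $\max_k\|\boldsymbol\psi_k\|_\infty$. We always have $M\beta\ge1$. We call a family of bases *flat* if $M\beta=\mathcal O(1)$; block DCT and block Hadamard bases are examples.

The constants $c,C>0$ are absolute, except that they may depend on a fixed exponent $\kappa\in(0,1]$ when one is present. Throughout, $\rho$ is below a sufficiently small such constant, and $o(1)$ refers to $\rho\to0$. Logarithms and entropies $H(\cdot)$ are natural, and $\gamma$ denotes a standard normal variable.

*Assumption.* The weights $w_1,\dots,w_N$ are i.i.d. with mean zero, $\mathbb E|w_1|=\mu$ and $\mathbb Ew_1^2=\sigma^2$.

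The weights are *$s$-sub-Gaussian* if $\mathbb Ee^{tw_1}\le e^{s^2t^2/2}$ for all $t$. This holds if $|w_1|\le s$, and it holds with $s=\sigma$ for Gaussian weights. Let $\mathbf g=\Psi^T\mathbf w$, and let $\Gamma_n$ be the $\ell_2$ norm of its $n$ largest entries in magnitude.

We use Gaussian concentration, Khintchine's inequality, and the following known facts.

**(F1)** For $s$-sub-Gaussian weights and $|S|=n$, we have $\Pr(\|\mathbf g_S\|_2>s(\sqrt n+\sqrt{2u}))\le e^{-u}$ [16]. A union bound over at most $(eN/n)^n$ sets shows that, for $t\ge0$, with probability at least $1-e^{-nt^2/2}$,
$$\Gamma_n\le s\sqrt n\,\big(\sqrt{2\log(N/n)}+3+t\big).$$

**(F2)** As $n/K\to\infty$, the $K$th largest of $n$ independent standard normals, divided by $\sqrt{2\log(n/K)}$, tends to $1$ in probability.

**(F3)** The expectation of a convex function of a sample sum is no larger without replacement than with replacement [17, Theorem 4].

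**(F4)** Suppose $\mathbf v_1,\dots,\mathbf v_n\in[-1,1]^N$ have pairwise $\ell_2$ distances at least $d$. For standard Gaussian $\mathbf w$, Sudakov's bound gives $\mathbb E\max_j\mathbf w^T\mathbf v_j\ge cd\sqrt{\log n}$. For independent uniform signs, Talagrand's bound gives $\mathbb E\max_j\mathbf w^T\mathbf v_j\ge c\min\{d\sqrt{\log n},d^2\}$ [18].

**(F5)** If $h$ is $\Lambda$-Lipschitz and $\mathbb Eh(\gamma)=0$, then $y\varphi(y)-\varphi'(y)=h(y)$ has a solution with $|\varphi|,|\varphi'|,|\varphi''|\le2\Lambda$ [19, Lemma 2.4]. Differentiating the equation also gives $|y\varphi'(y)|\le5\Lambda$.

### B. System Model

The adversary adds $\mathbf e$ to a signal $\mathbf x\in\Sigma_K$, and the defender applies a front end $f$ before the classifier $\mathbf w$. The worst-case distortion is
$$\Delta(f)=\sup_{\mathbf x\in\Sigma_K,\ \|\mathbf e\|_\infty\le\epsilon}\big|\mathbf w^Tf(\mathbf x+\mathbf e)-\mathbf w^T\mathbf x\big|.$$
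Both $\mathbf x$ and $\mathbf e$ may depend on $\mathbf w$ and $f$.

We define $\Delta^*$ as the infimum of this supremum when $\mathbf w^Tf(\cdot)$ is replaced by an arbitrary real function, which may depend on $\mathbf w$ and $\epsilon$. Thus $\Delta^*$ also accounts for defenses that replace the classifier.

## IV. Sparsity-Based Defense

### A. Pre-processing Functions

We consider three front ends, none of which depends on $\mathbf w$.

1. **Hard thresholding**, $f_{\rm H}$, keeps the $K$ coefficients of largest magnitude, with ties broken arbitrarily. This is the defense of [3], and $\Delta(f_{\rm H})$ dominates the white box distortion $\Delta_{\rm W}$ studied there.
2. **Soft thresholding**, $f_{\rm S}$, moves the $k$th coefficient toward zero by $\epsilon\|\boldsymbol\psi_k\|_1$, stopping at zero.
3. **Chebyshev projection**, $f_{\rm C}$, returns a point of $\Sigma_K$ nearest to its input in $\ell_\infty$ norm.

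### B. Attacks and Defenses

The adversary can make two sparse signals indistinguishable, and this determines the optimal distortion. Define the seminorm
$$\omega(\mathbf w)=\max\{\mathbf w^T\mathbf v:\ \mathbf v\in\Sigma_{2K},\ \|\mathbf v\|_\infty\le1\}.$$

**Proposition 1.** *For every $\mathbf w$, we have $\Delta^*=\epsilon\,\omega(\mathbf w)$ and $\Delta(f_{\rm C})\le2\Delta^*$.*

*Proof.* Take a maximizer $\mathbf v$, and write $2\epsilon\mathbf v=\mathbf x-\mathbf x'$ with $\mathbf x,\mathbf x'\in\Sigma_K$. Both signals can be perturbed to their midpoint. Any defense therefore errs by at least $\epsilon\omega$ on one of them.

Conversely, two points of $\Sigma_K$ within $\epsilon$ of the same observation have outputs differing by at most $2\epsilon\omega$. Returning the center of the range of these outputs gives error at most $\epsilon\omega$. Both $\mathbf x$ and $f_{\rm C}(\mathbf x+\mathbf e)$ are such points, which proves the last claim. ∎

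## V. Analytical Results

### A. Thresholding at Arbitrary SNR

**Theorem 1.** *Let $\Psi$ be any orthonormal basis.*

*(a) For $s$-sub-Gaussian weights and $t\ge0$, with probability at least $1-e^{-Kt^2/2}$,*
$$\Delta(f_{\rm H})\le3\epsilon s\min\{KM,\sqrt{KN}\}\,(\sqrt{2L}+3+t),$$
$$\Delta(f_{\rm S})\le2\epsilon sKM\,(\sqrt{2L}+3+t).$$

*(b) For Gaussian weights, $\mathbb E\Delta(f_{\rm H})\ge c\epsilon\sigma\min\{K/\beta,\sqrt{KN}\}\sqrt L$.*

*Remark.* For $M=\mathcal O(\log N)$, part (a) gives $\mathcal O(\epsilon K\log^{3/2}N)$ with no SNR condition. For one fixed signal with support $S$, inequality (1) below bounds the expected white box distortion of $f_{\rm S}$ by $2\epsilon\sigma\sum_{k\in S}\|\boldsymbol\psi_k\|_1$. The factor $\sqrt L$ is thus the cost of protecting all signals at once.

*Proof.* (a) Let $\boldsymbol\theta=\Psi^T\mathbf x$ and $\mathbf n=\Psi^T\mathbf e$. Then $|n_k|\le\epsilon\|\boldsymbol\psi_k\|_1$ and $\|\mathbf n\|_2\le\epsilon\sqrt N$. Let $S$ be a $K$-set containing the support of $\boldsymbol\theta$, and let $T$ be the set retained by $f_{\rm H}$. The coefficient error is
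$$\mathbf n_T+\mathbf n_{S\setminus T}-(\boldsymbol\theta+\mathbf n)_{S\setminus T}.$$
Since $|S\setminus T|=|T\setminus S|$, the selection rule gives $\|(\boldsymbol\theta+\mathbf n)_{S\setminus T}\|_2\le\|\mathbf n_{T\setminus S}\|_2$. Each of the three terms is therefore $K$-sparse with norm at most $\epsilon\min\{M\sqrt K,\sqrt N\}$. Hence $\Delta(f_{\rm H})\le3\epsilon\min\{M\sqrt K,\sqrt N\}\Gamma_K$.

For $f_{\rm S}$, the coefficient error vanishes outside $S$, and has magnitude at most $2\epsilon\|\boldsymbol\psi_k\|_1$ on $S$. So
$$|\mathbf w^Tf_{\rm S}(\mathbf x+\mathbf e)-\mathbf w^T\mathbf x|\le2\epsilon\sum_{k\in S}|g_k|\,\|\boldsymbol\psi_k\|_1\le2\epsilon M\sqrt K\,\Gamma_K.\tag{1}$$
Both bounds now follow from (F1).

(b) Let $T$ index the $K$ largest $|g_k|$, and let $g_*$ be the smallest of these values. The set $T$ is uniform and independent of $g_*$. A signal with sufficiently large coefficients on $T$ gives $\Delta(f_{\rm H})\ge\epsilon\|\sum_{k\in T}g_k\boldsymbol\psi_k\|_1$.

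Put $P_i=\sum_{k\in T}\psi_k[i]^2$. Khintchine's inequality, applied to the signs of $\mathbf g$, yields
$$\mathbb E\Delta(f_{\rm H})\ge c\epsilon\,\mathbb Eg_*\sum_i\mathbb E\sqrt{P_i}.$$
The rows of $\Psi$ have unit norm, so $\mathbb EP_i=\rho$ and $\mathbb EP_i^2\le\rho\beta^2+\rho^2$. By Hölder's inequality,
$$\mathbb E\sqrt{P_i}\ge(\mathbb EP_i)^{3/2}(\mathbb EP_i^2)^{-1/2}\ge\rho/\sqrt{\beta^2+\rho}.$$
Finally, $\mathbb Eg_*\ge c\sigma\sqrt L$ by (F2). ∎

### B. A Converse for All Defenses

**Theorem 2.** *Let $\Psi$ be any orthonormal basis.*

*(a) For Gaussian weights, if $\log(1/\beta)=o(L)$, then with probability tending to one,*
$$\Delta^*\ge(2-o(1))\,\epsilon\sigma K\beta^{-1}\sqrt{2L}.$$

*(b) Let $Q=(\beta L)^{-1}\log(1+\beta\sqrt{L/\rho})$. For Gaussian weights, $\mathbb E\Delta^*\ge c\epsilon\sigma KQ\sqrt L$. For all weights satisfying the Assumption,*
$$\mathbb E\Delta^*\ge c\epsilon\mu KQ\min\{\sqrt L,Q\}.$$

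*Remarks.*

1. The choice $\beta=1$ is valid for every basis, which gives the universal bound in the abstract. When $M\beta=1$, as for the pixel basis, soft thresholding attains (a) including its constant.
2. If $\beta^2\ge\rho^{1-\kappa}$, then $Q\ge\kappa/(2\beta)$. Consider a flat basis with $M=\Theta(\log N)$, sparsity $K\le N^{1-\kappa}$, and any fixed nonzero bounded weight distribution. Then $\mathbb E\Delta^*$ and $\mathbb E\Delta(f_{\rm H})$ are both $\Theta(\epsilon K\log^{3/2}N)$.
3. If $\beta^2\le\rho/L$, then $Q\ge1/(2\sqrt{\rho L})\ge\sqrt L$. Hence $\mathbb E\Delta^*\ge c\epsilon\mu\sqrt{KN}$.

*Proof.* We show that quantizing the pixels maps many sparse signals to the same point. Let $\lfloor\cdot\rceil$ denote rounding to a nearest integer.

**Lemma 1.** *Let $S$ be a random $K$-set and $\mathbf X(S)\in\mathbb R^N$. Suppose $\sum_i\mathbb E|\lfloor X_i/\eta\rceil|\le\xi K$, where $\eta>0$ and $0<\xi\le1$. Then there is a family $\mathcal C$ with*
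$$\Pr(S\in\mathcal C)\ge e^{-K(2\xi L+4)}$$
*such that $\|\mathbf X(S)-\mathbf X(S')\|_\infty\le\eta$ for all $S,S'\in\mathcal C$.*

*Proof.* With probability at least $1/2$, the rounded vector has $\ell_1$ norm at most $d=2\xi K$. The number of such integer vectors is at most
$$\binom{2N+\lfloor d\rfloor}{\lfloor d\rfloor}\le(3eN/d)^d\le e^{2\xi KL+3K},$$
where we used $y\log(3e/y)\le3$. Let $\mathcal C$ be the preimage of the most likely one. ∎

*Part (a).* Take $\sigma=1$, fix a small $\delta>0$, and set $b=\delta^3\beta^2=\rho^{o(1)}$. Call an entry of $\Psi$ *large* if its magnitude exceeds $b$. Every row and column has at most $b^{-2}$ large entries. Greedy selection therefore gives a set $J$ of at least $b^4N$ columns, no two of which have large entries in the same row.

Let $S$ be a uniform $K$-subset of $J$. Let $X_i$ be the sum of the entries $\psi_k[i]$, $k\in S$, that are not large, minus its mean. Put $\rho'=K/|J|\le\rho b^{-4}$ and $p_i=\sum_{k\in J}\psi_k[i]^2\le1$, so that $\sum_ip_i=|J|$. By (F3), for small $\rho$,
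$$\sum_i\mathbb EX_i^4\le\sum_i\big(4b^2\rho'p_i+3\rho'^2p_i^2\big)\le K(4b^2+3\rho')\le5Kb^2.$$
Since $|\lfloor y\rceil|\le16y^4$, Lemma 1 applies with $\eta=\delta\beta$ and $\xi=80\delta^2$.

For $S,S'\in\mathcal C$, consider $\sum_{k\in S}\boldsymbol\psi_k-\sum_{k\in S'}\boldsymbol\psi_k\in\Sigma_{2K}$. Its coefficients lie in $\{0,\pm1\}$. At each pixel, at most one large entry contributes, and the other entries contribute at most $\delta\beta$ in total. Writing $\Xi(\mathbf g)=\max_{S\in\mathcal C}\sum_{k\in S}g_k$, we obtain
$$\omega(\mathbf w)\ge\frac{\Xi(\mathbf g)+\Xi(-\mathbf g)}{(1+\delta)\beta}.\tag{2}$$

The positions of the $K$ largest values of $(g_k)_{k\in J}$ form a uniform set, independent of the order statistics. Also $\log(|J|/K)=(1-o(1))L$. By (F2), for small $\rho$,
$$\Pr\big(\Xi\ge(1-\delta)K\sqrt{2L}\big)\ge e^{-K(160\delta^2L+5)}.$$
The function $\Xi$ is $\sqrt K$-Lipschitz, so each of its tails at distance $y$ from the mean is at most $e^{-y^2/(2K)}$. The upper tail forces
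$$\mathbb E\Xi\ge(1-\delta)K\sqrt{2L}-K\sqrt{2(160\delta^2L+5)}\ge(1-14\delta)K\sqrt{2L}.$$
By the lower tail, both $\Xi(\mathbf g)$ and $\Xi(-\mathbf g)$ are at least $(1-15\delta)K\sqrt{2L}$, with probability at least $1-2e^{-\delta^2KL}$. Since $\delta$ is arbitrary, (2) and Proposition 1 give the claim.

*Part (b).* Let $S$ be a uniform $K$-subset of $\{1,\dots,N\}$, and let $\mathbf X$ be $\sum_{k\in S}\boldsymbol\psi_k$ minus its mean. Set $t=QL$. A variable with $|Y|\le\beta$ satisfies
$$\log\mathbb Ee^{\pm t(Y-\mathbb EY)}\le\beta^{-2}(e^{t\beta}-1-t\beta)\,\mathbb EY^2\le\beta^{-2}(e^{t\beta}-1)^2\,\mathbb EY^2=\frac L\rho\,\mathbb EY^2.$$
A uniform entry of a row of $\Psi$ has $\mathbb EY^2=1/N$, so (F3) gives $\mathbb Ee^{\pm tX_i}\le e^L$. With $\eta=8/Q$,
$$\mathbb E|\lfloor X_i/\eta\rceil|\le\sum_{j\ge1}2e^{L-8L(j-1/2)}\le3\rho^3.$$
Lemma 1 with $\xi=3\rho^2$ yields $|\mathcal C|\ge\binom NKe^{-5K}\ge e^{K(L-5)}$.

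A given $K$-set shares more than $K/2$ elements with at most $2^K(2eN/K)^{K/2}\le e^{K(L/2+2)}$ sets of size $K$. We can therefore greedily select at least $e^{KL/4}$ members of $\mathcal C$ whose pairwise symmetric differences have size at least $K$. Fix $S_0\in\mathcal C$. For the selected sets $S$, the vectors
$$\eta^{-1}\Big(\sum_{k\in S}\boldsymbol\psi_k-\sum_{k\in S_0}\boldsymbol\psi_k\Big)$$
lie in $\Sigma_{2K}\cap[-1,1]^N$ and are at least $Q\sqrt K/8$ apart. Now (F4) proves the bounds for Gaussian weights and for uniform signs $\boldsymbol\varepsilon$.

For general weights, let $\mathbf w'$ be an independent copy of $\mathbf w$. Symmetry and Jensen's inequality give
$$2\mathbb E\omega(\mathbf w)\ge\mathbb E\omega(\mathbf w-\mathbf w')\ge\mathbb E|w_1-w_1'|\;\mathbb E\omega(\boldsymbol\varepsilon)\ge\mu\,\mathbb E\omega(\boldsymbol\varepsilon).\qquad∎$$

### C. Delocalized Bases

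**Theorem 3.** *Suppose that $\beta^2\le\rho^{1+\kappa}$ and that the weights are $s$-sub-Gaussian. Then*
$$\Delta(f_{\rm C})\le C\epsilon s\sqrt{KN}\,\log\log(N/K)$$
*with probability at least $1-e^{-\sqrt K}$, and also in expectation.*

*Remarks.*

1. For Gaussian weights, Theorem 1 gives $\mathbb E\Delta(f_{\rm H})=\Theta(\epsilon\sigma\sqrt{KNL})$ in every such basis. Hard thresholding is therefore suboptimal by a factor of at least $c\sqrt L/\log L$.
2. The factor $\sqrt L$ comes from the $e^{\Theta(KL)}$ possible supports. The proof shows that a bounded vector has far fewer choices for its significant coefficients. Informally, a sum of many unpredictable basis functions looks Gaussian across pixels, and no sparse correction can remove its tails.

*Proof.* Put $\boldsymbol\phi_k=\sqrt N\boldsymbol\psi_k$ and
$$\mathcal A=\Big\{\mathbf a:\ \|\mathbf a\|_0\le2K,\ \Big\|\sum_ka_k\boldsymbol\phi_k\Big\|_\infty\le1\Big\}.$$
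Then $\omega(\mathbf w)=\sqrt N\max_{\mathbf a\in\mathcal A}\mathbf g^T\mathbf a$. Every $\mathbf a\in\mathcal A$ has $\|\mathbf a\|_2\le1$ and $\|\mathbf a\|_1\le\sqrt{2K}$.

For $(KL)^{-1/2}\le\alpha\le(L/K)^{1/2}$, define
$$\mathcal B_\alpha=\{B:\ \text{some }\mathbf a\in\mathcal A\text{ has }a_k\ge\alpha\text{ for all }k\in B\}.$$
This family is closed under taking subsets, and its members satisfy $\alpha^2|B|\le1$. We will count it using the distributions
$$P_\ell(B)=e^{-\ell|B|}/\mathcal Z(\ell),\qquad B\in\mathcal B_\alpha,$$
where $\mathcal Z(\ell)$ is the normalizing sum.

In Lemmas 2–4 we take
$$144\log L\le\ell\le\kappa L/2,\qquad R=e^{\ell/3}.\tag{3}$$
The hypothesis gives $1\le N\beta^2\le Ke^{-\kappa L}$, and hence
$$\|\boldsymbol\phi_k\|_\infty\le\sqrt K\,R^{-3},\qquad K\ge e^{\kappa L}\ge R^6.\tag{4}$$

Call a random set $S$ *rare given* a finitely valued random variable $U$ if, for all $u$, all sets $A$ and all $k\notin A$,
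$$\Pr(U=u,\,S=A\cup\{k\})\le e^{1-\ell}\Pr(U=u,\,S=A).$$
A sample from $P_\ell$ is rare given a constant. The first lemma restores this property after conditioning.

**Lemma 2.** *Let $B\sim P_\ell$ be jointly distributed with a finitely valued $U$. There is a random subset $S\subseteq B$ that is rare given $U$ and satisfies $\mathbb E|B\setminus S|\le H(U)$.*

*Proof.* Among all conditional laws of a subset $S\subseteq B$ given $(U,B)$, choose one maximizing
$$H(S\mid U)-(\ell-1)\mathbb E|S|.$$
A maximizer exists by compactness.

Suppose rarity fails, so that $q_1=\Pr(U=u,S=A\cup\{k\})$ and $q_0=\Pr(U=u,S=A)$ satisfy $q_1>e^{1-\ell}q_0$. On the first event, delete $k$ with a small probability. Per unit of mass moved, the objective increases at rate $\log(q_1/q_0)+\ell-1\in(0,\infty]$. This is a contradiction.

Let $d=\mathbb E|B\setminus S|$. Comparison with the choice $S=B$ gives
$$H(S)\ge H(S\mid U)\ge H(B)-H(U)-(\ell-1)d.$$
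On the other hand, $P_\ell$ maximizes entropy minus $\ell$ times expected size among all laws on $\mathcal B_\alpha$. Since $S\in\mathcal B_\alpha$, we get $H(S)\le H(B)-\ell d$. Thus $d\le H(U)$. ∎

Let $i$ be a uniform pixel and $\gamma$ a standard normal, independent of each other and of everything else. The random variables $\phi_k[i]$ are orthonormal. For a set $S$, define
$$G_S=\frac\gamma{\sqrt\ell}+\alpha\sum_{k\in S}\phi_k[i],\qquad V_S=\frac1\ell+\alpha^2\sum_{k\in S}\phi_k[i]^2.$$
The next lemma says that for rare $S$, the sum $G_S$ is nearly Gaussian with variance $V_S$.

**Lemma 3.** *Let $S\in\mathcal B_\alpha$ be rare given $U$, and let $W$ be a function of $(U,i)$ with $|W|\le R$. If $h$ is $\Lambda$-Lipschitz, $\mathbb Eh(\gamma)=0$ and $p\in\{0,1\}$, then*
$$\Big|\mathbb E\big[W\,V_S^{p/2}\,h(G_S/\sqrt{V_S})\big]\Big|\le C\Lambda L^2R^{-1/2}.$$

*Proof.* Take $\varphi$ from (F5), and put $\Phi(G,V)=V^{(p-1)/2}\varphi(G/\sqrt V)$. Then
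$$V^{p/2}h(G/\sqrt V)=G\Phi-V\partial_G\Phi.$$
On $V\ge1/\ell$, we have $|\Phi|\le2\Lambda\sqrt\ell$ and $|\partial_G^2\Phi|,|\partial_V\Phi|\le C\Lambda\ell^{3/2}$.

Write $\Phi_S=\Phi(G_S,V_S)$ and $y_k=\alpha\phi_k[i]$. For $k\in S$, Taylor's theorem gives
$$\Phi_{S\setminus k}=\Phi_S-y_k\,\partial_G\Phi_S+\mathcal O(\Lambda\ell^{3/2}y_k^2).$$
Multiply by $Wy_k$, sum over $k\in S$, and take expectations. By (4), $|y_k|\le\sqrt LR^{-3}$, and we have $\mathbb E\sum_{k\in S}y_k^2\le1$. Gaussian integration by parts gives $\mathbb E[W\ell^{-1/2}\gamma\Phi_S]=\ell^{-1}\mathbb E[W\partial_G\Phi_S]$. Therefore
$$\mathbb E\big[W(G_S\Phi_S-V_S\partial_G\Phi_S)\big]=\alpha\,\mathbb E\sum_{k\in S}c_k(U,S\setminus k)+\mathcal O(\Lambda L^2R^{-2}),$$
where $c_k(u,A)=\mathbb E_{i,\gamma}\big[\phi_k[i]\,W(u,i)\,\Phi_A\big]$.

Bessel's inequality gives $\sum_kc_k(u,A)^2\le4R^2\Lambda^2\ell$ for every $(u,A)$. By Cauchy–Schwarz, the bound $\alpha^2|S|\le1$, and rarity, the square of the main term is at most
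$$\mathbb E\sum_{k\in S}c_k(U,S\setminus k)^2\le e^{1-\ell}\,\mathbb E\sum_{k\notin S}c_k(U,S)^2\le4e\Lambda^2\ell R^{-1}.\qquad∎$$

We also need a nearly unbiased description of a bounded sparse vector that has low entropy.

**Lemma 4.** *Let $\mathbf v=\sum_ka_k\boldsymbol\phi_k$ with $\mathbf a\in\mathcal A$. There is a random $\mathbf F\in[-R,R]^N$ with*
$$N^{-1/2}\|\mathbb E\mathbf F-\mathbf v\|_2\le CR^{-1/4}.$$
*It takes values in a set that does not depend on $\mathbf a$ and has at most $e^{I}$ elements, where $I=CKLR^{-3/2}$.*

*Proof.* Let $\mathbf Y$ equal $\operatorname{sgn}(a_k)\boldsymbol\phi_k$ with probability $|a_k|/\sqrt{2K}$, and zero with the remaining probability. Take $m=\lceil KR^{-3/2}\rceil$ independent copies, put $t=\sqrt{2K}/(mR)$, and define entrywise
$$\mathbf F=R\sin\big(t(\mathbf Y_1+\dots+\mathbf Y_m)\big).$$
There are at most $\binom{2N+m}m\le(3eN/m)^m\le e^I$ possible values.

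Fix a pixel $j$. By (4), $|tY[j]|\le\tau:=\sqrt2R^{-5/2}$. Put $\nu_j=mt^2\operatorname{var}(Y[j])/2$ and $\chi=\mathbb Ee^{\iota t(Y[j]-\mathbb EY[j])}$, where $\iota=\sqrt{-1}$. Taylor expansion gives $\chi=1-(\nu_j/m)(1+\mathcal O(\tau))$, with $\nu_j/m\le\tau^2$. Hence $\chi^m=e^{-\nu_j(1+\mathcal O(\tau))}$, and
$$|\chi^m-e^{-\nu_j}|\le C\tau\nu_je^{-\nu_j/2}\le C\tau.$$
Since $mt\,\mathbb EY[j]=v_j/R$ and $|v_j|\le1$,
$$\mathbb EF_j=R\operatorname{Im}\big(e^{\iota v_j/R}\chi^m\big)=e^{-\nu_j}v_j+\mathcal O(R^{-3/2}).$$
Finally, $(1-e^{-\nu_j})^2\le\nu_j$, and the average of $\nu_j$ over pixels is at most $mt^2/2\le R^{-1/2}$. ∎

These three lemmas give the counting bound.

**Lemma 5.** $\log|\mathcal B_\alpha|\le C\alpha^{-2}\log L$.

*Proof.* Let $\ell$ satisfy (3), let $B\sim P_\ell$, and put $r^2=\alpha^2\mathbb E|B|$. We first show that $r^2\le C/\ell$.

For each value of $B$, fix $\mathbf a\in\mathcal A$ with $a_k\ge\alpha$ on $B$, and let $\mathbf v=\sum_ka_k\boldsymbol\phi_k$. Orthonormality gives
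$$r^2\le\mathbb E[v_iG_B],\qquad\mathbb EG_B^2=\mathbb EV_B=r^2+1/\ell\le2.\tag{5}$$

*Step 1: a test function.* Let $y_0=\sqrt\ell/5$. Define $u\ge0$ by $u(y)=0$ for $y\le y_0$, and $u'(y)=\lambda\min\{1,y-y_0\}$ for $y>y_0$. Choose $\lambda$ so that $\mathbb Eu'(\gamma)=1$. Then $\lambda\le1/\Pr(\gamma>y_0+1)\le Ce^{\ell/48}$, and
$$\bar u:=\mathbb Eu(\gamma)\le\mathbb E[\gamma u(\gamma)]/y_0=\mathbb Eu'(\gamma)/y_0=5/\sqrt\ell.$$

Let $h(y)=u(y)-\bar u-y$. Both $h$ and $h'$ have Gaussian mean zero. The functions $h'$, $h''$, $yh''$ and $h-yh'$ are bounded in magnitude by $\Lambda=Ce^{\ell/24}$. Set
$$T(G,V)=\sqrt V\,h(G/\sqrt V),\qquad T'(G,V)=\partial_GT=h'(G/\sqrt V).$$
On $V\ge1/\ell$, we have
$$|T|\le\Lambda(\sqrt V+|G|),\qquad|T'|,\ |\partial_VT|,\ |\partial_GT'|,\ |\partial_VT'|\le\Lambda L.\tag{6}$$
Write $T_S$ and $T'_S$ for the values at $(G_S,V_S)$. Lemma 3 applies to both.

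We have $G_B+T_B+\bar u\sqrt{V_B}=\sqrt{V_B}\,u(G_B/\sqrt{V_B})\ge0$. Multiply by $1-v_i\in[0,2]$ and use (5) to get
$$r^2\le2\bar u\sqrt{r^2+1/\ell}+|\mathbb E[G_B+T_B]|+|\mathbb E[v_iT_B]|.\tag{7}$$
The middle term is at most $C\Lambda L^2R^{-1/2}$, by Lemma 3 applied to $u-\bar u$ with $W=1$.

*Step 2: the last term of (7).* Given $B$, draw $\mathbf F$ from Lemma 4. By (5), (6) and Cauchy–Schwarz,
$$|\mathbb E[(v_i-F_i)T_B]|\le C\Lambda R^{-1/4}.\tag{8}$$

Apply Lemma 2 with $U=\mathbf F$. This gives $S_1\subseteq B$, rare given $\mathbf F$, such that $D=B\setminus S_1$ has $\mathbb E|D|\le I\le K$. Subadditivity and concavity of entropy give
$$H(D)\le I\log(eN/I)\le CLI.$$
Apply Lemma 2 to $B$ again, now with $U=(\mathbf F,D)$. This gives $S_2\subseteq B$, rare given $(\mathbf F,D)$, with $\mathbb E|B\setminus S_2|\le CLI$.

For $j=1,2$, put $X_j=G_B-G_{S_j}$ and $Y_j=V_B-V_{S_j}\ge0$. Then
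$$\mathbb EX_j^2=\mathbb EY_j=\alpha^2\mathbb E|B\setminus S_j|\le CL^3R^{-3/2}.\tag{9}$$
Let $\bar X=X_1\mathbf 1\{|X_1|\le1\}$, which is a function of $(D,i)$. From (6), using $|X_1|\le X_1^2$ when $|X_1|>1$, we obtain
$$|T_B-T_{S_1}-\bar XT'_B|\le C\Lambda L\,(X_1^2+Y_1),$$
$$|\bar X|\,|T'_B-T'_{S_2}|\le\Lambda L\,|\bar X|\,(|X_2|+Y_2)\le\Lambda L\,(X_1^2+X_2^2+Y_2).$$
Since $|F_i|\le R$, (9) now gives
$$|\mathbb E[F_iT_B]|\le|\mathbb E[F_iT_{S_1}]|+|\mathbb E[F_i\bar XT'_{S_2}]|+C\Lambda L^4R^{-1/2}.$$

Lemma 3 bounds the first term, with $U=\mathbf F$ and $W=F_i$. It bounds the second, with $U=(\mathbf F,D)$ and $W=F_i\bar X$. Together with (8), the last two terms of (7) sum to at most
$$C\Lambda L^4R^{-1/4}\le CL^4e^{-\ell/24}\le CL^{-2}\le1/\ell.$$
Thus (7) yields $\ell r^2\le10\sqrt{\ell r^2+1}+1$, so $r^2\le C/\ell$.

*Step 3: integration.* For all $\ell\ge0$, we have $-(\log\mathcal Z)'(\ell)=\mathbb E_{P_\ell}|B|$. This function is nonincreasing and at most $\alpha^{-2}$. On the range (3) it is at most $C\alpha^{-2}/\ell$. Moreover,
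$$\log\mathcal Z(2L)\le Ne^{-2L}\le K/L\le\alpha^{-2}.$$
Integrating over $[0,2L]$ gives
$$\alpha^2\log\mathcal Z(0)\le1+144\log L+\int_{144\log L}^{\kappa L/2}\frac C\ell\,d\ell+2L\cdot\frac{2C}{\kappa L}=\mathcal O(\log L).$$
Since $\mathcal Z(0)=|\mathcal B_\alpha|$, the lemma follows. ∎

We now finish the proof of Theorem 3. Consider the levels $\alpha=2^j(KL)^{-1/2}$, for integers $0\le j\le\log_2L$. By Lemma 5 and the sub-Gaussian tail bound, at each level, except with probability $e^{-\alpha^{-2}}\le e^{-K/L}$,
$$\Big|\sum_{k\in B}g_k\Big|\le Cs\alpha^{-1}\sqrt{|B|\log L}\qquad\text{for all }B\in\mathcal B_\alpha.\tag{10}$$
By (F1), except with probability $2e^{-K/L}$, we also have $\Gamma_{2K}\le Cs\sqrt{KL}$ and $\Gamma_{\lceil K/L\rceil}\le Cs\sqrt K$. By (4), the total failure probability is at most $e^{-\sqrt K}$.

Assume all these bounds hold, and split the coordinates of any $\mathbf a\in\mathcal A$ into three groups.

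- Coordinates with $|a_k|<(KL)^{-1/2}$ have total $\ell_2$ norm at most $\sqrt{2/L}$. They contribute at most $Cs\sqrt K$ to $\mathbf g^T\mathbf a$.
- At most $K/L$ coordinates have $|a_k|>\sqrt{L/K}$. They also contribute at most $Cs\sqrt K$.
- The other coordinates fall into $\mathcal O(\log L)$ classes $A$, on each of which $a_k$ has one sign and $\alpha\le|a_k|<2\alpha$.

Since $\mathcal A=-\mathcal A$, every subset of a class $A$ lies in $\mathcal B_\alpha$. The vector $(|a_k|/2\alpha)_{k\in A}$ is a convex combination of indicators of these subsets. By (10), the class therefore contributes at most $Cs\sqrt{|A|\log L}$.

The class sizes sum to at most $2K$, so Cauchy–Schwarz gives $\mathbf g^T\mathbf a\le Cs\sqrt K\log L$. Proposition 1 now gives the high probability bound.

On the exceptional event, use $\omega\le\sqrt N\,\Gamma_{2K}$ and $\mathbb E\Gamma_{2K}^2\le Cs^2KL$. Since $Le^{-\sqrt K}\le1$, Cauchy–Schwarz shows that this event adds at most $Cs\sqrt{KN}$ to $\mathbb E\omega$. ∎

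## VI. Examples

### A. Setup

We evaluate the bounds analytically for standard bases, taking Gaussian weights and $\epsilon=\sigma=1$. With no defense, the expected distortion is $\Theta(N)$.

### B. Results

For flat bases, Theorems 1–3 give the following.

| Localization | Hard thresholding, $\mathbb E\Delta(f_{\rm H})$ | Best defense, $\mathbb E\Delta^*$ |
|---|---|---|
| $M^2\le(N/K)^{1-\kappa}$ | $\Theta(KM\sqrt L)$ | $\Theta(KM\sqrt L)$ |
| $M^2\ge(N/K)^{1+\kappa}$ | $\Theta(\sqrt{KNL})$ | between $c\sqrt{KN}$ and $C\sqrt{KN}\log L$ |

**Block Hadamard bases.** Let the block length be $M^2\le N/(2K)$. Divide the blocks into $2K$ groups of at least $N/(4K)$ basis functions each, and select from each group the function with the largest $g_k$. The selected functions have disjoint supports, so $M$ times their sum is a vector $\mathbf v\in\Sigma_{2K}$ with $\|\mathbf v\|_\infty=1$. By (F2), Proposition 1 and Theorem 1,
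$$\mathbb E\Delta^*\sim\mathbb E\Delta(f_{\rm S})\sim2KM\sqrt{2L}.$$

Now take $\mathbf e=\mathbf v$, and let $\mathbf x$ have coefficient $-(2-\delta)M$ on the first $K$ selected functions. Hard thresholding retains the other $K$. Letting $\delta\downarrow0$ gives $\mathbb E\Delta(f_{\rm H})\sim3KM\sqrt{2L}$. Both leading constants in Theorem 1 are therefore sharp.

At $M^2=N/(2K)$, we have $\mathbb E\Delta^*=\Theta(\sqrt{KNL})$. The hypothesis of Theorem 3 thus cannot be weakened to $\beta^2=\mathcal O(\rho)$.

**Haar wavelets.** Ordered from coarse to fine, these satisfy $\|\boldsymbol\psi_k\|_1\le\sqrt{2N/k}$. For every $K$-set $S$, Hölder's inequality gives
$$\sum_{k\in S}\frac{|g_k|}{\sqrt k}\le\sum_{k\le K}\frac{|g_k|}{\sqrt k}+K^{3/4}\Big(\sum_{k>K}\frac{g_k^4}{k^2}\Big)^{1/4}.$$
The right side has mean $\mathcal O(\sqrt K)$, so (1) gives $\mathbb E\Delta(f_{\rm S})=\mathcal O(\sqrt{KN})$.

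If $K<2^j\le2K$, then $\Sigma_{2K}$ contains every sign vector that is constant on each of $2^j$ equal dyadic intervals. Maximizing over these gives $\mathbb E\omega\ge c\sqrt{KN}$. Hence $\mathbb E\Delta^*=\Theta(\sqrt{KN})$, and the best worst-case attenuation in this basis is of order $\sqrt{K/N}$.

**The DCT.** Here we may take $\beta^2=2/N$, so Theorem 3 applies whenever $N^a\le K=o(N)$ for a fixed $a>0$. With the best defense, the DCT is then as robust as the Haar basis in the worst case, up to a factor $\mathcal O(\log\log(N/K))$. This conclusion is asymptotic and information-theoretic: we do not know an efficient front end with the guarantee of $f_{\rm C}$.
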